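# FROM CONTINUOUS TO DISCRETE WARDROP EQUILIBRIA: CARTESIAN NETWORKS ARE UNIVERSAL FOR THE LONG-TERM PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baillon and Carlier showed that a dense cartesian network with slowly varying congestion functions converges to a continuous model which inherits the directions of the grid. We ask which models appear when the congestion function may change from one arc to the next, and we answer for the long-term problem on a cube of any dimension $d\ge2$. Every model whose dual integrand $f(x,\xi)$ is integrable in $x$, convex and nonnegative in $\xi$, and zero at $\xi=0$ is a Γ-limit of cartesian networks. If $f$ is even, the streets can be taken two-way, and in the plane two kinds of streets then suffice. The congestion functions depend on the mesh and obey no uniform growth condition. The planar case rests on a decomposition of polyhedral convex functions into laminates. As a consequence, every even convex integral functional with standard growth is a Γ-limit of isotropic ones, again without uniform constants.

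*Key words and phrases.* Wardrop equilibria, traffic congestion, Γ-convergence, inverse homogenization, laminates.

## 1. Introduction

In a Wardrop equilibrium [21], every commuter follows a route which is fastest for the travel times that the traffic itself creates. Since Beckmann, McGuire and Winsten [4], such equilibria have been computed by convex minimization, and on large networks one would like to replace this minimization by a continuous problem. Continuous models were proposed by Beckmann [3] and by Carlier, Jimenez and Santambrogio [11]. In the long-term variant, where only the distributions of supply and demand are prescribed, they lead to an energy $\int f(x,\nabla u)\,dx$ and to a degenerate elliptic equation, see Brasco, Carlier and Santambrogio [9].

Baillon and Carlier [2] derived a continuous model from planar cartesian networks, and Hatchi [14, 15] treated more general ones. In the long-term case (see also Brasco and Carlier [8]) these limits have the form
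$$f(x,\xi)=\sum_k H_k\big(x,(\xi\cdot v_k)_+\big),\tag{1.1}$$
with one term for each direction $v_k$ of the network. This is a strong restriction. For instance, the isotropic model with the quartic travel time of traffic engineering is not even a locally uniform limit of such sums (Remark 3.2). Oscillating coefficients give other limits. Under uniform growth conditions these are integral functionals, by a theorem of Alicandro and Cicalese [1], and for random networks with costs of linear growth Gladbach, Maas and Portinale [13] give a cell formula. Neither result says which integrands occur.

We prove that all convex integrands occur, already on the planar cartesian grid. Neither the directions of the streets, nor planarity, nor the fact that congestion acts on each arc separately places any restriction on the long-term model. The main difficulty is in the plane, where routes cannot pass over one another. There we show that every polyhedral convex function on a square, affine on its sides, is exactly an iterated laminate of functions of a very simple kind.

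The closest results we know concern quadratic or one-homogeneous energies. Marino and Spagnolo [17] approximated every symmetric linear elliptic operator by isotropic ones, and Camar-Eddine and Seppecher [10] found the closure of the quadratic diffusion functionals in dimension three when the contrast is unbounded. Braides, Buttazzo and Fragalà [5] approximated Finsler metrics by Riemannian ones. Mixtures of bonds on a lattice were studied by Braides and Francfort [6] for quadratic energies and by Braides and Kreutz [7] for surface energies. The planar statement was suggested to us by the theorem of Kenyon and Okounkov [16] that every Harnack curve comes from a dimer model, because a dimer model at zero temperature is a planar minimum-cost flow problem. We do not use that theorem.

Our results have three limitations. They concern the long-term problem, so they cover a prescribed transport plan only when the marginals determine it, for instance when there is a single destination. We prove convergence of values and of equilibrium potentials, not of path flows. Finally, as in [10] and unlike in [17], the contrast of the approximating media is not bounded, and we do not know whether it can be.

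Section 2 describes the models. The main theorem is stated in section 3 and reduced there to an approximation result. Section 4 contains the lamination theorem. The approximation result is proved in section 5 for $d=2$ and in section 6 for $d\ge3$. Section 7 deals with isotropic integrands.

## 2. The discrete and continuous models

### 2.1. Long-term equilibria on a cartesian network

**Network:** Let $\Omega=(0,1)^d$ with $d\ge2$, let $\varepsilon$ be the reciprocal of an integer, and put $\Omega_\varepsilon=\varepsilon\mathbb Z^d\cap\overline\Omega$. A *street* joins two nodes at distance $\varepsilon$ and carries two opposite arcs. Each arc $e=(e^-,e^+)$ has a continuous nondecreasing congestion function $g_e:\mathbb R_+\to\mathbb R_+$, which gives its travel time in terms of the mass $m_e$ using it. The network is *two-way* if opposite arcs have the same function. We set
$$G_e(m)=\int_0^m g_e,\qquad H_e(t)=\sup_{m\ge0}\{mt-G_e(m)\},\qquad \nabla_eU=U(e^+)-U(e^-).$$

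**Equilibria:** Supply and demand are probability measures $\mu_0,\mu_1$ on $\Omega_\varepsilon$, and we write $\mu=\mu_1-\mu_0$. A long-term equilibrium is a flow on paths with these marginals which uses only fastest paths, and whose transport plan is optimal for the resulting travel times. Equivalently, it minimizes $\sum_eG_e(m_e)$, see [2, section 6]. We denote the minimum by $W^\varepsilon(\mu)$. Lagrange duality for the conservation of mass at the nodes gives
$$W^\varepsilon(\mu)=\max_{U:\Omega_\varepsilon\to\mathbb R}\Big\{\int U\,d\mu-E^\varepsilon(U)\Big\},\qquad E^\varepsilon(U)=\sum_eH_e(\nabla_eU).\tag{2.1}$$
We call $E^\varepsilon$ the *energy* of the network and the maximizers *equilibrium potentials*. At equilibrium, every used route from $x$ to $y$ takes the time $U(y)-U(x)$.

We shall design energies first and recover the congestion functions afterwards.

**Lemma 2.1.** *Orient each street $e$ and give it a convex function $h_e\ge0$ with $h_e(0)=0$, piecewise affine on a compact interval and infinite outside it. For every $\eta>0$, there is a network whose energy has the same domain as $\sum_eh_e(\nabla_eU)$ and differs from it by at most $\eta$ there. If all the $h_e$ are even, the network is two-way, and streets with the same $h_e$ have the same congestion function.*

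*Proof.* The function $G(m)=\max_{t\ge0}\{mt-h_e(t)\}$ on $\mathbb R_+$ is the primitive of a bounded, nonnegative, nondecreasing step function, and the corresponding $H$ is $h_e(t_+)$. For the opposite arc, do the same with $h_e(-t)$. Now replace the jumps by steep affine pieces. This changes each $G$, hence each $H$, by an arbitrarily small amount in the uniform norm. □

### 2.2. Continuous models

A *model* is a function $f:\Omega\times\mathbb R^d\to\mathbb R_+$ such that
$$f(x,\cdot)\text{ is convex},\qquad f(x,0)=0,\qquad f(\cdot,\xi)\in L^1(\Omega)\text{ for all }\xi.\tag{2.2}$$
It is *even* if $f(x,-\xi)=f(x,\xi)$. For probability measures $\mu_0,\mu_1$ on $\overline\Omega$, its value is
$$W(\mu)=\sup_{u\text{ Lipschitz}}\Big\{\int u\,d\mu-\int_\Omega f(x,\nabla u)\,dx\Big\}\in[0,+\infty].\tag{2.3}$$
This is the dual of Beckmann's problem of minimizing $\int f^*(x,\sigma)\,dx$ over the fluxes $\sigma$ which carry $\mu_0$ to $\mu_1$. We say that $f$ has *$p$-growth* if, for some $\lambda,\Lambda>0$,
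$$\lambda(|\xi|^p-1)\le f(x,\xi)\le\Lambda(|\xi|^p+1).$$

## 3. The Γ-convergence result

### 3.1. Statement

We write $\mu^\varepsilon\to\mu$ when $\mu_0^\varepsilon,\mu_1^\varepsilon$ are probability measures on $\Omega_\varepsilon$ which converge weakly star to $\mu_0,\mu_1$. Functions on $\Omega_\varepsilon$ are extended to $\overline\Omega$ by their value at a nearest node. For Γ-convergence we refer to [12].

**Theorem 3.1.** *Let $d\ge2$ and let $f$ satisfy (2.2). One can choose congestion functions on the grids $\Omega_\varepsilon$, independently of supply and demand, with the following properties.*

1. *$W^\varepsilon$ Γ-converges to $W$. More precisely, $\liminf W^\varepsilon(\mu^\varepsilon)\ge W(\mu)$ whenever $\mu^\varepsilon\to\mu$, and $W^\varepsilon(\mu^\varepsilon)\to W(\mu)$ when $\mu_0^\varepsilon,\mu_1^\varepsilon$ are obtained by moving the mass of $\mu_0,\mu_1$ to nearest nodes.*

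2. *If $f$ has $p$-growth with $p>d$, then $W^\varepsilon(\mu^\varepsilon)\to W(\mu)$ whenever $\mu^\varepsilon\to\mu$. Up to subsequences, the equilibrium potentials with $U^\varepsilon(0)=0$ then converge uniformly to a maximizer of (2.3) in $W^{1,p}(\Omega)$. The whole family converges if $f(x,\cdot)$ is strictly convex.*

3. *If $f$ is even, the networks are two-way. If in addition $d=2$, each of them uses at most two congestion functions: a constant, and a function which vanishes up to a threshold and then rises to the same constant.*

**Remark 3.2.** The isotropic model of [9] with travel time $1+m^{q-1}$ has $f(\xi)=\frac1p(|\xi|-1)_+^p$, where $1/p+1/q=1$. The quartic law gives $p=5/4$. For $d=2$ and $p<3/2$, this $f$ is not a locally uniform limit of sums $\sum_kH_k((\xi\cdot v_k)_+)$ with $H_k\ge0$ convex and nondecreasing.

Indeed, the average of such a sum over rotations is $\frac1{2\pi}\int_0^{2\pi}h(|\xi|\cos\theta)\,d\theta$ with $h\ge0$ convex and nondecreasing. By compactness, a radial limit has the same form. If it vanishes on the unit disc, then $h=0$ on $(-\infty,1]$, so the limit is $O((|\xi|-1)_+^{3/2})$ near the unit circle. By Theorem 3.1, this model is nevertheless a limit of planar grids with two kinds of streets.

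### 3.2. Reduction to bounded gradients

For functionals $E,F$ on the bounded functions on $\overline\Omega$, with values in $\mathbb R\cup\{+\infty\}$, let $D(E,F)$ be the infimum of the $\eta>0$ with the following property. For every $u$ with $F(u)<\infty$ there is $v$ such that
$$\|u-v\|_\infty\le\eta,\qquad E(v)\le F(u)+\eta,$$
and the same holds with $E$ and $F$ exchanged. This is a Hausdorff distance between epigraphs, and it satisfies the triangle inequality.

Fix $R>0$. Let $Q=[-R,R]^d$, and let $X$ be the set of Lipschitz functions on $\overline\Omega$ with $\nabla u\in Q$ a.e. Modulo constants, $X$ is compact for uniform convergence. An *integrand on $Q$* is a function $\varphi(x,\xi)$ which is measurable in $x$, convex and continuous in $\xi\in Q$, and such that $\max_Q|\varphi(x,\cdot)|$ is integrable. We put
$$F_\varphi(u)=\int_\Omega\varphi(x,\nabla u)\,dx\ \text{ if }u\in X,\qquad F_\varphi(u)=+\infty\ \text{ otherwise}.$$
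This functional is bounded and lower semicontinuous on $X$. Every model restricts to an integrand on $Q$.

**Proposition 3.3.** *Let $f$ be a model and $R,\eta>0$. For all small $\varepsilon$, there is a network on $\Omega_\varepsilon$ with $D(E^\varepsilon,F_f)<\eta$. If $f$ is even, it can be chosen as in Theorem 3.1(3).*

*Proof of Theorem 3.1.* Apply the proposition with $R=R_\varepsilon\to\infty$ and $\eta=\eta_\varepsilon\to0$ sufficiently slowly, and with $\varepsilon R_\varepsilon\to0$. This gives assertion 3. Let $W_R\le W$ be the supremum in (2.3) restricted to $X$. By (2.1),
$$|W^\varepsilon(\mu^\varepsilon)-W_{R_\varepsilon}(\mu^\varepsilon)|\le3\eta_\varepsilon.$$
Each fixed Lipschitz function eventually belongs to $X$, which gives the liminf inequality. For the nearest-node discretization we have $W_{R_\varepsilon}(\mu^\varepsilon)\le W(\mu)+d\varepsilon R_\varepsilon$. This proves assertion 1.

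For assertion 2, choose $u^\varepsilon\in X$ with $\|u^\varepsilon-U^\varepsilon\|_\infty\le\eta_\varepsilon$ and $F_f(u^\varepsilon)\le E^\varepsilon(U^\varepsilon)+\eta_\varepsilon$. Then
$$\int u^\varepsilon d\mu^\varepsilon-\int f(x,\nabla u^\varepsilon)\,dx\ge W^\varepsilon(\mu^\varepsilon)-3\eta_\varepsilon\ge-3\eta_\varepsilon.$$
By Morrey's inequality, $u^\varepsilon$ is bounded in $W^{1,p}$. Every subsequence therefore has a further subsequence converging weakly and uniformly to some $u$, and along it
$$\int u\,d\mu-\int f(x,\nabla u)\,dx\ge\limsup W^\varepsilon(\mu^\varepsilon)\ge\liminf W^\varepsilon(\mu^\varepsilon)\ge W(\mu).$$
By density and $p$-growth, $W(\mu)$ is also the supremum over $W^{1,p}$, so these inequalities are equalities. Under strict convexity, the maximizer with $u(0)=0$ is unique. □

We shall estimate $D$ by the next lemma. In it, $\mathcal D$ denotes either the smooth or the piecewise affine functions on $\overline\Omega$ whose gradient stays in a compact subset of the interior of $Q$. By dilation, mollification and interpolation, each $u\in X$ is a uniform limit of functions in $\mathcal D$ along which $F_\varphi$ converges to $F_\varphi(u)$.

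**Lemma 3.4.** *Let $\varphi$ be an integrand on $Q$.*

(a) *Let $E_k$ be functionals which are unchanged by the addition of constants. Then $D(E_k,F_\varphi)\to0$ provided that:*

- (i) *whenever $E_k(u_k)<\infty$ and $u_k(0)=0$ along a subsequence, a further subsequence converges uniformly to some $u\in X$ with $F_\varphi(u)\le\liminf E_k(u_k)$;*
- (ii) *for all $u\in\mathcal D$ and $\delta>0$, there are $u_k\to u$ uniformly with $\limsup E_k(u_k)\le F_\varphi(u)+\delta$.*

(b) *Let $\varphi_k$ be integrands on $Q$. If $\int\max_Q(\varphi-\varphi_k)_+\,dx\to0$, and $\int\max_K|\varphi-\varphi_k|\,dx\to0$ for every compact $K$ in the interior of $Q$, then $D(F_{\varphi_k},F_\varphi)\to0$.*

*Proof.* (a) Otherwise, for some $\eta$ and infinitely many $k$, one of the two requirements in the definition of $D$ fails at a function $w_k$ with $w_k(0)=0$. If it is the requirement starting from $E_k(w_k)<\infty$, the limit given by (i) yields a contradiction. In the other case $w_k\in X$, and along a subsequence $w_k\to w$ with $F_\varphi(w)\le\liminf F_\varphi(w_k)$. Approximating $w$ in $\mathcal D$ and using (ii) again yields a contradiction.

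(b) We have $F_\varphi\le F_{\varphi_k}+o(1)$ on $X$. For $u\in X$ with $u(0)=0$ and fixed $\delta\in(0,1)$, convexity gives $F_{\varphi_k}((1-\delta)u)\le F_\varphi(u)+C\delta+o(1)$, uniformly in $u$. Since $\|\delta u\|_\infty\le\delta dR$, the claim follows. □

## 4. Convex functions of two variables as laminates

In this section and the next, $d=2$. The *laminate* of two convex functions $\varphi^0,\varphi^1$ on $Q$, with unit normal $n$ and proportion $\theta\in(0,1)$, is
$$\varphi(\xi)=\min\big\{(1-\theta)\varphi^0(\xi^0)+\theta\varphi^1(\xi^1)\big\},\tag{4.1}$$
where the minimum is over $\xi^0,\xi^1\in Q$ with $(1-\theta)\xi^0+\theta\xi^1=\xi$ and $\xi^1-\xi^0\in\mathbb Rn$. This is the classical effective energy of a layered medium, see [18].

A function on $Q$ is *polyhedral* if it is the maximum of finitely many affine functions. Laminates of polyhedral functions are polyhedral. We call a polyhedral function *admissible* if it is affine on each side of $Q$, and *elementary* if it has the form
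$$a+b\cdot\xi+c|\xi_1+\xi_2|+c'|\xi_1-\xi_2|,\qquad c,c'\ge0.\tag{4.2}$$

**Theorem 4.1.** *Every admissible function is obtained from elementary functions by finitely many successive laminations. If it is even, all the functions involved can be taken even.*

The proof moves the vertices of the function parallel to a fixed direction, as in the linear parameter systems of Rogers and Shephard [20]. The degrees of freedom are counted with Euler's formula, as in Steinitz's theory of three-dimensional polytopes (see [19]).

*Proof.* Let $\varphi$ be admissible. Its maximal regions of affinity, which we call *faces*, form a face-to-face subdivision of $Q$ into convex polygons. The *vertices* are the projections of the extreme points of the epigraph, and the only vertices on $\partial Q$ are the four corners.

Let $V$ and $P$ be the numbers of vertices and faces. By Euler's formula there are $V+P-1$ edges, four of which lie on $\partial Q$. The number of *incidences*, that is, of pairs $(v,F)$ with $v$ a vertex of the face $F$, is therefore
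$$2V+2P-6.\tag{4.3}$$
On $F$ we write $\varphi=A_F$, where $A_F$ is affine with gradient $w_F$. Note that $A_F(v)<\varphi(v)$ if $v\notin F$.

Suppose first that every interior edge is parallel to a diagonal of $Q$. The angles of the faces are less than $\pi$, so each interior vertex has edges in all four diagonal directions. Each interior edge thus extends to a chord made of edges, whose ends must be corners. Hence $\varphi$ is affine on the four triangles cut out by the diagonals. The continuous functions with this property form the five-dimensional space spanned by the terms of (4.2), and convexity gives $c,c'\ge0$. So $\varphi$ is elementary.

Otherwise, fix an interior edge $[v_1,v_2]$, between faces $F_1$ and $F_2$, which is not parallel to a diagonal. Let $n$ be a unit vector along it, and let $\tau$ be a unit vector orthogonal to $n$. We show that $\varphi$ is a laminate with normal $n$ of two admissible functions with smaller $V+P$, both even if $\varphi$ is even. The theorem then follows by induction.

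**Step 1: a linear system.** We look for numbers $\alpha_v,\delta_v,\beta_F,\gamma_F$, with $\alpha_v=0$ at the corners, such that
$$\delta_v=\alpha_v\,w_F\cdot n+\beta_F\,\tau\cdot v+\gamma_F\quad\text{for every incidence }(v,F).\tag{4.4}$$
There are $2V+2P-4$ unknowns and $2V+2P-6$ equations. Since $w_{F_1}\cdot n=w_{F_2}\cdot n$ and $\tau\cdot v_1=\tau\cdot v_2$, the equations satisfy the linear relation
$$(v_1,F_1)-(v_1,F_2)-(v_2,F_1)+(v_2,F_2)=0.\tag{4.5}$$
The space of solutions therefore has dimension at least three.

Consider a solution with $\alpha=0$. The functions $\beta_F\,\tau\cdot\xi+\gamma_F$ agree at common vertices, so they define a continuous function on $Q$, and this function depends only on $\tau\cdot\xi$. If it were not affine, it would have a crease along a whole chord parallel to $n$. This chord would be a union of interior edges, hence a diagonal, which is excluded. The solutions with $\alpha=0$ thus form a space of dimension two, and there is a solution with $\alpha\ne0$.

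**Step 2: the system for even functions.** If $\varphi$ is even, we also require
$$\alpha_{-v}=-\alpha_v,\qquad\delta_{-v}=\delta_v,\qquad\beta_{-F}=-\beta_F,\qquad\gamma_{-F}=\gamma_F.$$
This leaves $V+P-2$ unknowns, and the equations for $(v,F)$ and $(-v,-F)$ coincide. These two incidences are always distinct, because a face with $F=-F$ has the origin in its interior. So $V+P-3$ equations remain.

We may choose the labels so that $v_1\ne0$ and $F_1\ne-F_1$. Then $(-v_1,-F_1)$ is neither $(v_1,F_2)$ nor $(v_2,F_1)$, so (4.5) is still a nontrivial relation. The space of solutions has dimension at least two. Those with $\alpha=0$ correspond to even affine functions, that is, to constants. Again there is a solution with $\alpha\ne0$.

**Step 3: a deformation.** Given such a solution, put
$$v^t=v+t\alpha_vn,\qquad A_F^t(\xi)=A_F(\xi)+t(\beta_F\,\tau\cdot\xi+\gamma_F).$$
Because $\tau\cdot n=0$, the quantity $A_F^t(v^t)$ is affine in $t$ for every vertex $v$ and every face $F$. By (4.4), it equals $\varphi(v)+t\delta_v$ when $v\in F$. Consider the conditions
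$$v^t\in Q,\qquad A_F^t(v^t)\le\varphi(v)+t\delta_v\qquad\text{for all }v,F.\tag{4.6}$$
Those which do not hold identically are strict at $t=0$. Since $\alpha\ne0$, they define a compact interval $[t_0,t_1]$ with $t_0<0<t_1$.

For $t$ in this interval, let $\varphi_t=\max_FA_F^t$ on $Q$. In the situation of Step 2, $\varphi_t$ is even. By (4.6), $\varphi_t(v^t)=A_F^t(v^t)$ for $v\in F$, and so by convexity
$$\varphi_t=A_F^t\quad\text{on }\operatorname{conv}\{v^t:v\in F\}.\tag{4.7}$$
The corners are fixed and each side of $Q$ lies in one face, so $\varphi_t$ is admissible.

Triangulate the faces without adding vertices, and extend $\alpha$ and $\delta$ affinely to each triangle. The map $\Psi_t(\xi)=\xi+t\alpha(\xi)n$ sends $Q$ into $Q$, and (4.7) gives
$$\varphi_t(\Psi_t(\xi))=\varphi(\xi)+t\delta(\xi).\tag{4.8}$$
This map is the identity on $\partial Q$. By the intermediate value theorem on chords parallel to $n$, it is onto. Thus $Q$ is covered by possibly degenerate triangles, with vertices among the $v^t$, on which $\varphi_t$ is affine. It follows that every vertex of $\varphi_t$ is one of the $v^t$. Hence $\varphi_t$ has at most $V$ vertices and at most $P$ faces.

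**Step 4: the endpoints are simpler.** Let $t\in\{t_0,t_1\}$, and suppose that $\varphi_t$ has exactly $V$ vertices and $P$ faces. Then the $v^t$ are distinct vertices and the $A_F^t$ define distinct faces. By admissibility, no interior vertex has reached $\partial Q$. Since $t$ is an endpoint, the second condition in (4.6) must then be an equality for some $v\notin F$. So $\varphi_t$ has all the incidences of $\varphi$ and at least one more. This contradicts (4.3).

**Step 5: the lamination formula.** Define $\theta$ by $(1-\theta)t_0+\theta t_1=0$, and let $\varphi^i=\varphi_{t_i}$. The points $\xi^i=\Psi_{t_i}(\xi)$ are competitors in (4.1), and by (4.8) they give the value $\varphi(\xi)$.

Conversely, let $\xi^0,\xi^1$ be any competitors, and let $F$ contain $\xi$. Since $\tau\cdot\xi^i=\tau\cdot\xi$, we have
$$\varphi^i(\xi^i)\ge A_F(\xi^i)+t_i(\beta_F\,\tau\cdot\xi+\gamma_F).$$
The average of the right-hand sides with weights $1-\theta$ and $\theta$ is $A_F(\xi)=\varphi(\xi)$. Hence $\varphi$ is the laminate of $\varphi^0$ and $\varphi^1$. □

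## 5. Proof of Proposition 3.3 in the plane

### 5.1. Layered media

An integrand on $Q$ is *simple* if $\Omega$ is divided into finitely many polygons, on each of which it is a polyhedral function of $\xi$ alone. The next lemma is the usual homogenization of layers. We include the proof because of the constraint $\nabla u\in Q$.

**Lemma 5.1.** *Let $\varphi$ be simple, and suppose that on each polygon it is a laminate (4.1) of polyhedral functions, with data depending on the polygon. Let $\varphi_k$ equal $\varphi^1$ where the fractional part of $k\,n\cdot x$ is less than $\theta$, and $\varphi^0$ elsewhere. Then $\varphi_k$ is simple and $D(F_{\varphi_k},F_\varphi)\to0$.*

*Proof.* We check the conditions of Lemma 3.4(a), working on one polygon. Let $\chi_k$ be the indicator of the layers occupied by $\varphi^1$, and let $\tau\perp n$.

For (i), let $u_k\to u$ in $X$. Along a subsequence, $\chi_k\nabla u_k$ and $(1-\chi_k)\nabla u_k$ converge weakly star to limits $\theta\xi^1(x)$ and $(1-\theta)\xi^0(x)$, whose sum is $\nabla u$. In the sense of distributions,
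$$\chi_k\partial_\tau u_k=\partial_\tau(\chi_ku_k)\to\theta\,\partial_\tau u,$$
so $\xi^1-\xi^0\in\mathbb Rn$ a.e. For every bounded measurable vector field $w$, Young's inequality gives
$$\liminf\int\chi_k\varphi^1(\nabla u_k)\ge\theta\int\big(w\cdot\xi^1-(\varphi^1)^*(w)\big).$$
The supremum over $w$ shows that $\xi^1\in Q$ a.e. and gives the lower bound $\theta\int\varphi^1(\xi^1)$. The same holds for the other phase, and (4.1) yields (i).

For (ii), let $u\in\mathcal D$ be piecewise affine. After refining the partition, $\nabla u$ is a constant $\xi$ on the polygon. Moving the minimizers in (4.1) slightly towards $\xi$, we obtain almost optimal $\xi^0,\xi^1$ in the interior of $Q$. There is a sawtooth function $s_k=O(1/k)$ of $n\cdot x$ with gradient $\xi^i-\xi$ in phase $i$.

Take $u_k=u+\zeta s_k$, where $0\le\zeta\le1$ is smooth and compactly supported in the polygon. In phase $i$,
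$$\nabla u_k=\xi+\zeta(\xi^i-\xi)+O(1/k),$$
which lies in $Q$ for large $k$. Since the set $\{\zeta<1\}$ can be given arbitrarily small measure, (ii) follows. □

### 5.2. Construction of the networks

Each of the first four steps changes the functional by an arbitrarily small amount in the distance $D$, and preserves evenness.

**Step 1: admissible integrands.** The map $x\mapsto f(x,\cdot)$ is integrable with values in $C(Q)$. By Lemma 3.4(b), we may replace it by its averages over small squares. Let $\psi\ge0$ be one of these averages, and let $\delta>0$. Choose affine minorants $\ell_1,\dots,\ell_r$ of $\psi$ whose maximum is at least $\psi-\delta$ on $Q$, and choose them symmetrically if $\psi$ is even. With $M\delta\ge\max_Q\psi$, the function
$$\max\{\ell_1,\dots,\ell_r,\ M(|\xi|_\infty-R+\delta)\}$$
is constant on $\partial Q$, hence admissible. It is at least $\psi-\delta$ on $Q$, and at most $\psi$ where $|\xi|_\infty\le R-\delta$. By Lemma 3.4(b), we are reduced to a simple integrand with admissible values.

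**Step 2: elementary integrands.** By Theorem 4.1 and finitely many applications of Lemma 5.1, we are reduced to a simple integrand with values of the form (4.2). In the even case, $b=0$.

**Step 3: removing the diagonal terms.** Let $v=(1,1)$ and let $N$ be large. Laminate the function $0$ with $N|\xi|_1$, the latter in proportion $c/N$, with normal orthogonal to $v$. In (4.1) we then have
$$|\xi^1|_1\ge|\xi^1\cdot v|=|\xi\cdot v|,\qquad|\xi^0-\xi|=O(1/N).$$
The first inequality is an equality for $\xi^1=\frac12(\xi\cdot v)v$, and this choice is allowed when $\xi$ is at distance at least $C/N$ from $\partial Q$. So the laminate is at least $c|\xi_1+\xi_2|$ on $Q$, with equality at such points.

Laminate the result again with $N|\xi|_1$, now in proportion $c'/N$ and with $(1,-1)$ in place of $v$. (A lamination is omitted if its coefficient is zero.) By the same estimates, the outcome is at least
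$$c|\xi_1+\xi_2|+c'|\xi_1-\xi_2|-O(1/N)$$
on $Q$, and it converges to $c|\xi_1+\xi_2|+c'|\xi_1-\xi_2|$ locally uniformly in the interior. Adding $a+b\cdot\xi$ to all the phases adds it to the laminate.

We use the same $N$ on all the polygons. By Lemmas 3.4(b) and 5.1, we are reduced to
$$\varphi(x,\xi)=a(x)+b(x)\cdot\xi+N\mathbf 1_A(x)(|\xi_1|+|\xi_2|),\tag{5.1}$$
where $A$ is a finite union of polygons and $a,b$ are piecewise constant.

**Step 4: discretization.** Cut each cell of the grid along a diagonal, and let $\hat U$ be the piecewise affine interpolation of $U$. On each triangle, the two components of $\nabla\hat U$ are difference quotients along streets. Orient the streets, and put
$$E(U)=\int_\Omega(a+b\cdot\nabla\hat U)\,dx+\varepsilon N\sum_{e\subset A}|\nabla_eU|$$
if $|\nabla_eU|\le\varepsilon R$ on every street, and $E(U)=+\infty$ otherwise.

The constraint means exactly that $\hat U\in X$. Under it, $\|U-\hat U\|_\infty=O(\varepsilon)$ and $E(U)=F_\varphi(\hat U)+O(\varepsilon)$, the error coming from the cells that meet $\partial A$. Condition (i) of Lemma 3.4(a) follows from the lower semicontinuity of $F_\varphi$, and (ii) follows by sampling a smooth function at the nodes. Hence $D(E,F_\varphi)\to0$ as $\varepsilon\to0$.

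Up to a constant, $E(U)=\sum_eh_e(\nabla_eU)$, where each $h_e$ is convex and piecewise affine on $[-\varepsilon R,\varepsilon R]$ and infinite outside.

**Step 5: normalization.** Since $\min F_f=0$, the number $\min E$ is small. In the even case, $\min E=\int a$, and we subtract this constant. On $[-\varepsilon R,\varepsilon R]$, each $h_e$ is then either $0$ or $\varepsilon N|t|$. Lemma 2.1 gives a two-way network with two congestion functions: the constant $\varepsilon R$, and a function which vanishes up to $m=\varepsilon N$ and then rises to $\varepsilon R$.

In general, the $h_e$ need not be minimal at $0$. We apply Steps 1–4 to $f+\delta|\xi|$, for a small fixed $\delta>0$, and obtain $E$ at distance less than $\eta'$ from the corresponding functional. Let $U_0$ minimize $E$. Then $|E(U_0)|\le\eta'$, and $U_0$ is within $\eta'$ of some $u_0\in X$ with $\delta\int|\nabla u_0|\le2\eta'$. By the compactness of $X$ modulo constants, the oscillation of $U_0$ tends to $0$ with $\eta'$. Therefore
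$$\widetilde E(U)=E(U+U_0)-E(U_0)$$
is as close to $E$ as we wish.

By optimality, there are $m_e\in\partial h_e(\nabla_eU_0)$ such that $\sum_em_e\nabla_eU=0$ for all $U$. Hence $\widetilde E(U)=\sum_e\tilde h_e(\nabla_eU)$, where
$$\tilde h_e(t)=h_e(t+\nabla_eU_0)-h_e(\nabla_eU_0)-m_et.$$
These functions are nonnegative and vanish at $0$, so Lemma 2.1 applies. This proves Proposition 3.3 for $d=2$. □

## 6. Proof of Proposition 3.3 in higher dimensions

For $d\ge3$, thin connections can avoid one another, a fact also exploited in [10]. We may thus build an auxiliary graph with many sheets and draw it in the grid afterwards.

**Step 1: approximation of $f$.** By mollification in $x$ and Lemma 3.4(b), we may assume that $f$ is Lipschitz on $\overline\Omega\times2Q$, with constant $\Lambda$. For $\omega>0$, let $Z$ be the set of nonzero $z\in\mathbb Z^d$ with $|z|\le\Lambda/\omega+\sqrt d$. Put
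$$s_z(x)=1+\max_{\xi\in Q}\{z\cdot\xi-f(x,\xi)/\omega\},\qquad\varphi(x,\xi)=\omega\max_{z\in Z}\big(z\cdot\xi-s_z(x)\big)_+.$$
The functions $s_z\ge1$ are Lipschitz, and $s_z=s_{-z}$ if $f$ is even. Clearly $\varphi\le f$ on $Q$. Choosing $\omega z$ within $\omega\sqrt d$ of a subgradient of $f(x,\cdot)$ at $\xi$ gives $\varphi\ge f-(1+2dR)\omega$. It is therefore enough to approximate $F_\varphi$ for fixed $\omega$.

**Step 2: an auxiliary graph.** Let $J=\{-1,1\}^Z$. For $z\in Z$, let $a_z\in\{-1,1\}^J$ be the vector whose $j$-th coordinate is $j_z$. Let $h$ be the reciprocal of a large integer, and let $L=\lceil h^{-1/4}\rceil$. The nodes are the pairs $(y,k)\in\Omega_h\times\{0,\dots,L\}^J$. We impose the following constraints whenever the nodes involved exist:
$$|U(y,k)-U(y,0)|\le\sqrt h,\qquad|U(y',0)-U(y,0)|\le hR\ \text{ if }|y-y'|=h,\tag{6.1}$$
$$-hs_{-z}(y)\le U(y+hz,k)-U(y,k+a_z)\le hs_z(y).\tag{6.2}$$
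The energy is infinite if they fail. Otherwise it is
$$\mathcal E_h(U)=\omega h^{d-1}\sum_yB(y),\qquad B(y)=(L-1)^{-|J|}\sum_{k,j}|U(y,k+e_j)-U(y,k)|,$$
where $(e_j)$ is the canonical basis of $\mathbb R^J$. By (6.1), the oscillation of $U$ is at most $T=dR+2$. Thus $\mathcal E_h$ is a sum, over the edges of a finite graph, of functions of the kind allowed in Lemma 2.1, which we may take infinite outside $[-T,T]$. They are even if $f$ is even.

**Step 3: the Γ-liminf inequality.** Let $U_h$ have finite energy and $U_h(0,0)=0$. By (6.1), along a subsequence, $U_h(y,k)-u(y)\to0$ uniformly for some $u\in X$. Let $\overline U_h(y)$ be the mean of $U_h(y,k)$ over $k\in\{1,\dots,L-1\}^J$.

Fix $z$, and go from $k$ to $k+a_z$ by changing the coordinates in a fixed order. Different values of $k$ use different edges. Together with (6.2), this gives
$$\overline U_h(y+hz)-\overline U_h(y)\le hs_z(y)+B(y).$$
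Let $\zeta_z\in C_c^\infty(\Omega)$ be nonnegative, with $\sum_z\zeta_z\le1$. Multiply by $\omega h^{d-1}\zeta_z(y)$ and sum over $y$ and $z$. Summation by parts yields
$$\liminf\mathcal E_h(U_h)\ge\omega\int_\Omega\sum_z\zeta_z\,(z\cdot\nabla u-s_z)\,dx.$$
The supremum of the right-hand side over the $\zeta_z$ is $F_\varphi(u)$.

**Step 4: the Γ-limsup inequality.** Let $u\in\mathcal D$ be smooth, and let $0<\delta<1$. Let $r_z(x)$ be the difference between $z\cdot\nabla u(x)$ and its projection onto $[-s_{-z}(x)+\delta,\ s_z(x)-\delta]$. Define the Lipschitz functions
$$M=\delta+\max_z|r_z|,\qquad\lambda_j=M\prod_{z\in Z}\frac{1+j_zr_z/M}{2}\quad(j\in J).$$
They satisfy
$$\lambda_j\ge0,\qquad\sum_j\lambda_j=M,\qquad\lambda\cdot a_z=r_z,\qquad\omega M\le\varphi(x,\nabla u)+2\omega\delta.$$

Put $U_h(y,k)=u(y)+h\lambda(y)\cdot k$. Since $hL=o(\sqrt h)$, (6.1) holds for small $h$. So does (6.2), because its middle term equals $h(z\cdot\nabla u(y)-r_z(y))+O(h^2L)$. Finally, $B(y)=(1+o(1))hM(y)$, so that
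$$\lim\mathcal E_h(U_h)=\omega\int M\le F_\varphi(u)+2\omega\delta.$$

**Step 5: drawing the graph in the grid.** Fix $h$. Represent each node $(y,k)$ by a point of $\Omega$ within $h$ of $y$, with no four points coplanar. The segments representing the edges then meet only at common ends. Surround the points by small disjoint cubes, each meeting only the segments issued from its centre.

For small $\varepsilon$, follow each segment within $O(\varepsilon)$ by a lattice path which joins its two cubes and whose other nodes lie outside all the cubes. Outside the cubes, these paths are pairwise disjoint. Assign the grid nodes in each cube to the corresponding auxiliary node, and the other nodes of each path to one of its ends. Assign the remaining grid nodes in order of increasing lattice distance from those already assigned, each one following a closer neighbour.

This partitions $\Omega_\varepsilon$ into connected sets $S_{y,k}$, each within $Ch$ of $y$, where $C$ depends only on $d$ and $Z$. Adjacent auxiliary nodes have adjacent sets. We now give each street a function, as follows.

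- A street inside one of the sets receives the constraint $\nabla_eU=0$.
- For each auxiliary edge, one street between the two corresponding sets receives the function of that edge.
- Every other street receives the constraint $|\nabla_eU|\le T$, which is implied by the others.

The resulting energy is finite only for functions which are constant on each $S_{y,k}$, and for these it equals $\mathcal E_h$.

Let $h\to0$ sufficiently slowly as $\varepsilon\to0$. Steps 3 and 4 give the two conditions of Lemma 3.4(a), and Lemma 2.1 provides the congestion functions. This completes the proof of Proposition 3.3. □

## 7. The isotropic variant

A two-way network can be thickened into an isotropic medium. This gives a nonlinear counterpart of the theorem of Marino and Spagnolo [17], without their uniform bounds. Integral functionals on $W^{1,p}(\Omega)$ are extended by $+\infty$ to the rest of $L^p(\Omega)$.

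**Theorem 7.1.** *Let $d\ge2$ and $1<p<\infty$, and let $f$ be an even model with $p$-growth. There are functions $h_k(x,s)$, piecewise constant in $x$, convex and nondecreasing in $s\ge0$, and constants $0<\lambda_k\le\Lambda_k$ with $\lambda_ks^p\le h_k(x,s)\le\Lambda_ks^p$, such that $\int_\Omega h_k(x,|\nabla u|)\,dx$ Γ-converges in $L^p(\Omega)$ to $\int_\Omega f(x,\nabla u)\,dx$.*

*Proof.* Take a two-way network from Proposition 3.3, with $R=k$, $\eta=1/k$ and $\varepsilon\le k^{-2}$. Every $U$ of finite energy satisfies $|\nabla_eU|\le2\eta+\varepsilon R\le3/k$. Put $s_0=6\sqrt d/(k\varepsilon)$.

Let $\rho:[0,1]\to[0,1]$ be continuous, equal to $i\varepsilon$ within $\varepsilon/4$ of each point $i\varepsilon$, and affine with slope $2$ in between. The points at which no coordinate lies in a sloping interval form boxes around the nodes. Those at which exactly one does form bars $T_e$ of length $\varepsilon/2$, one for each street. For $s\le s_0$, let
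$$h(x,s)=\begin{cases}0\text{ if }s=0,\ +\infty\text{ otherwise}&\text{in the boxes},\\ H_e(\varepsilon s/2)/|T_e|&\text{in }T_e,\\ 0&\text{elsewhere}.\end{cases}$$
For $s>s_0$, let $h=+\infty$. Put $I_k(u)=\int h(x,|\nabla u|)\,dx$.

If $E^\varepsilon(U)<\infty$, compose the multilinear interpolation of $U$ with $\rho$ in each coordinate. This gives $u$ with $|\nabla u|\le s_0$ and $I_k(u)=E^\varepsilon(U)$. Conversely, if $I_k(u)<\infty$, then $u$ is constant on each box. Jensen's inequality in the bars shows that its nodal values $U$ satisfy $E^\varepsilon(U)\le I_k(u)$. In both cases $\|u-U\|_\infty\le3d/k$. Hence $D(I_k,F_f)\le(3d+1)/k$, where $F_f$ is taken with $R=k$.

The Γ-liminf inequality for $I_k$ now follows from the lower semicontinuity of $\int f(x,\nabla u)\,dx$ in $L^p$. The Γ-limsup inequality follows for Lipschitz functions, and then for all functions by density.

It remains to make the integrands finite. For fixed $k$ and $M\ge1$, put
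$$h^M(x,s)=\min_{0\le r\le s}\{h(x,r)+M(s-r)^p\}+s^p/M,$$
and let $I^M$ be the corresponding functional. The function $h^M$ is convex and nondecreasing in $s$, and it lies between $s^p/M$ and $(M+1)s^p$. Moreover $I^M\le I_k+s_0^p/M$.

The first term of $h^M$ is at least $(s-s_0)_+^p$, and it increases to $h$ as $M\to\infty$. By Rellich's theorem and lower semicontinuity, the following therefore holds for large $M$: every $u$ with $I^M(u)\le k$ is within $1/k$ in $L^p$ of some $v$ with $I_k(v)\le I^M(u)+1/k$. Choose such an $M\ge ks_0^p$ and set $h_k=h^M$. Both Γ-convergence inequalities are preserved. □
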